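\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\blam}{\boldsymbol{\lambda}}

\begin{document}

\title{Near-Optimal Throughput and Delay Without Coding for Single-Destination Relay Networks with Memoryless Time-Varying Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Throughput optimal relaying algorithms usually hand each packet to one relay, although several relays overhear it. Delay can be reduced by keeping the overheard copies or by coding over them. We show that keeping copies gives nearly all of this gain. We consider multi-hop networks with independent Bernoulli sources and a common destination. The nodes share $m$ mutually independent channels, which are iid over time and carry one broadcast per slot each. Receptions on a channel may be arbitrarily correlated and are acknowledged. Each channel is scheduled from the past and from complete, partial or no information on its own present state. We prove that if a causal policy with arbitrary network coding supports a rate vector with average delay $D$, then an uncoded policy supports a fraction $1-\epsilon$ of that vector with average delay $O(\epsilon^{-4}D\log^5(m\nu D/\epsilon))$. Here $\nu$ is the ratio of the total rate to the smallest source rate. For given $m$, $\nu$ and $D$, the bound does not depend on the number of relays or hops. The policy is centrally coordinated, knows the statistics, and is obtained from a linear program, exponentially large in general, that describes one packet. We also show that single-copy policies can lose a factor linear in the number of relays, and that the result fails for channels with memory.
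\end{abstract}

\section{Introduction}

\subsection{Motivation}

A node with a weak link to its destination can be helped by devices that overhear it. Abad, Ercetin and Ekici \cite{abad} studied this situation for one source and $N$ relays with ON-OFF links to a common destination. They proposed a random access algorithm, RQ-CSMA, with the aim of achieving the whole rate region. They left multi-hop networks with many sources, and incomplete channel state information (CSI), for future work.

In RQ-CSMA, as in backpressure routing, one relay takes charge of each packet. The packet then waits for the link of that relay, even if another relay that heard it could deliver it at once. The rate region does not show this loss, but the delay does.

One remedy is to let all receivers keep their copies. In a multi-hop network, however, spreading copies uses slots that other packets need, so delay is bought with throughput. A second remedy is network coding. A coded word can later serve any of the packets mixed into it, so the sender need not guess which link will turn ON. This advantage is available at every hop, and one might expect it to compound along a long route.

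We therefore ask for the least delay at which a given relay network can support given rates, and whether coding is needed to approach it.

\subsection{Related Work}

The rate region is well understood. Backpressure scheduling is throughput optimal \cite{tas}, and Neely and Urgaonkar \cite{divbar} extended it to overhearing while keeping one copy of each packet. The unicast capacity of wireless erasure networks is achieved by coding \cite{dana}. Smith and Hassibi \cite{smith} showed, in an asynchronous model, that copies and acknowledgments achieve it too. These results do not compare the delay with the best possible.

Throughput-delay tradeoffs are known for particular mobility models, both with copies \cite{neelymod} and with codes \cite{kong}. For general erasure networks, Dikaliotis et al.\ \cite{dik} showed that coding can have an unbounded additive advantage in block delay over single-copy routing. Haeupler, Kim and M\'edard \cite{hkm} showed that, for a given transmission schedule, random linear coding is as fast as the best routing in hindsight.

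For static networks, coding can increase unicast throughput under a hard deadline \cite{wang}, by at most a factor logarithmic in the deadline \cite{chekuri}. Haeupler, Wajc and Zuzic \cite{hwz} proved a polylogarithmic bound on the coding gain for the completion time of multiple unicasts in static undirected networks. A bound on completion time allows throughput and delay to degrade together. Here the network is random, the schedule must be chosen causally, and almost all of the throughput must be kept.

We borrow several ideas. Routing one packet as a control problem on its set of holders appears in \cite{lott}, and the use of prices to decouple packets appears in \cite{singh}. Sharing links through random delays and a logarithmic slowdown goes back to \cite{lmr}. We use the time-expanded cut-set bound as in \cite{hkm}. Turning dual prices into lengths that also constrain codes follows the plan of the moving cuts of \cite{hwz}. Our lengths are random and are built as the channels are revealed. The main new step is the bound on their total, which rests on Lemma \ref{lem:cover}.

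\subsection{Main results and organization}

For the memoryless single-destination networks of Section \ref{sec:model}, we define a quantity $\Delta(\blam)$ by a linear program for one packet. It determines the optimal average delay, up to a factor $1-O(\epsilon)$ in rate and a factor polynomial in $\epsilon^{-1}\log(m\nu D/\epsilon)$ in delay.
\begin{itemize}
\item An uncoded policy, Overhearing Random Access (ORA), nearly attains $\Delta$ (Theorem \ref{th:ora}). It needs the statistics and central coordination.
\item No causal policy, with any network code, does much better than $\Delta$ (Theorem \ref{th:converse}).
\end{itemize}
Theorem \ref{th:main} combines the two.

Section \ref{sec:alg} describes the program and ORA. Section \ref{sec:opt} shows that single-copy policies can be far from optimal, and proves the theorems. Section \ref{sec:limits} shows that neither memorylessness nor causality can be dropped.

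\section{System Model}\label{sec:model}

Bold symbols denote vectors, $x^+=\max\{x,0\}$, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Network Model}

The network has finitely many nodes, one of which is the destination $d$. Time is slotted. At the start of each slot, source $i\neq d$ receives a packet with probability $\lambda_i>0$, independently across slots and sources. Sources may also relay. We write $\blam=(\lambda_i)$, $\lambda=\sum_i\lambda_i$ and $\nu=\lambda/\min_i\lambda_i$. The payload of a packet is one \emph{word} from a finite alphabet with at least two elements.

There are $m\geq1$ channels. In each slot, channel $j$ first produces a \emph{signal} $s$ from a finite set, with probability $\pi_j(s)>0$. Then at most one node $u$ broadcasts one word on it. The \emph{reception set} of nodes that obtain the word is random, with a law that depends only on $(j,s,u)$. By convention it contains $u$. The randomness of the channels is independent across slots and channels, and is independent of the arrivals.

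A node may use several channels at once, and buffers are unlimited. A received word can be used from the next slot on. Reception sets are reported at the end of each slot. We assume that every node can reach $d$ through receptions of positive probability.

The network of \cite{abad} has $m=1$, and its signal is the vector of ON-OFF link states. The case $m=1$ also covers every multi-hop topology with one transmitter per slot and arbitrarily correlated links. A noisy signal models partial CSI, and a constant signal models no CSI. Erasure networks are obtained by giving each node, or each link, its own channel.

We call a pair $(j,s)$ an \emph{option}. An \emph{assignment} $b$ names a transmitter for some of the options, and is said to \emph{claim} them. Under $b$, channel $j$ is used if the option that occurs on it is claimed. Let $R(b)$ be the union of the resulting reception sets. We say that $b$ is \emph{within} a set $A$ if all its transmitters lie in $A$.

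\subsection{The Relaying Policies}

The \emph{control history} consists of the arrivals, signals and reception sets, and the random choices of the controller. It does not contain payloads. In each slot, after the arrivals and before the signals, a policy chooses an assignment as a function of the control history. The transmitter on a channel can thus depend on the whole past and on the present signal of that channel.

In a \emph{coded} policy, a transmitter sends an arbitrary function of its own payloads and of the words it has received. The function may depend on the control history. In an \emph{uncoded} policy, it sends a payload that it holds. A \emph{single-copy} policy is an uncoded policy in which only one node keeps a packet after each slot.

A packet is \emph{delivered} once the control history and the words received by $d$ determine its payload, whatever the payloads are. Let $Q_i(t)$ count the packets of source $i$ that arrived by slot $t$ and were not delivered before slot $t$, and let $Q(t)=\sum_iQ_i(t)$. In line with Little's law, the \emph{average delay} is
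\begin{equation}
D=\frac1\lambda\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E\,Q(t)\geq1.
\end{equation}

\section{Random Access Algorithm}\label{sec:alg}

\subsection{Background and Preliminaries}

\subsubsection*{The single packet program}
Suppose one packet has the network to itself, and let $A$ be its set of holders. A \emph{rule} $\phi$ maps each nonempty $A$ with $d\notin A$ to an assignment within $A$. In one slot, $A$ becomes $A\cup R(\phi(A))$, and the process stops when $d\in A$. We admit only rules whose mean stopping time is finite from every $A$. Such rules exist, and there are finitely many.

A \emph{plan} gives each source a probability distribution on rules. For a packet that starts from $\{i\}$ and draws its rule from the plan, let $\tau_i$ be the mean stopping time. Let $x_i(j,s)$ be the mean number of slots in which it claims $(j,s)$. Define
\begin{equation}\label{eq:lp}
\Delta(\blam)=\min_{\text{plans}}\Big\{\frac1\lambda\sum_i\lambda_i\tau_i\ :\ \sum_i\lambda_ix_i(j,s)\leq1\ \text{ for all }(j,s)\Big\},
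\end{equation}
with $\Delta=\infty$ if no plan is feasible. Every packet needs a transmission, so feasibility implies $\lambda\leq m$.

\subsubsection*{Prices}
Give each option a price $y(j,s)\geq0$. Let $y(b)$ be the total price of the options claimed by $b$, and let $Y$ be the total price of all options. Let $V(A)$ be the least mean cost of reaching $d$ from $A$ when a slot with assignment $b$ costs $1+y(b)$. Put $V(A)=0$ if $d\in A$, and write $V_i=V(\{i\})$.

This is a finite stochastic shortest path problem with positive costs. Hence the optimum over all strategies is attained by a rule and satisfies Bellman's equation \cite{bt}. In particular,
\begin{equation}\label{eq:bellman}
\E\big[V(A)-V(A\cup R(b))\big]\leq1+y(b)\qquad\text{for every $b$ within $A$.}
\end{equation}
Extra holders can be ignored, so $V(A')\leq V(A)$ when $A\subseteq A'$. Linear programming duality gives
\begin{equation}\label{eq:dual}
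\lambda\Delta(\blam)=\sup_{y\geq0}\Big(\sum_i\lambda_iV_i-Y\Big).
\end{equation}

\subsection{Overhearing Random Access (ORA)}

Fix $0<\epsilon\leq1/10$ and an optimal plan for \eqref{eq:lp}, with value $\Delta<\infty$. For a large absolute constant $C_0$, put
\begin{gather*}
L=\lceil C_0\ln(m\nu\Delta/\epsilon)\rceil,\qquad g=\lceil2L/\epsilon^2\rceil,\qquad G=gL/\epsilon,\\
F=\lceil(1+2\epsilon)G\rceil+1,\qquad h=\lceil\nu\Delta/\epsilon\rceil,\qquad H=Lh.
\end{gather*}
Time is divided into \emph{rounds} of $F\leq(1+3\epsilon)G$ slots. In each round, every active packet performs one step of its rule. For this it needs one \emph{draw} on each channel. A draw is a signal, together with a reception set if the packet claims that option. Occasionally the controller simulates a reception set instead of obtaining it from a transmission. Such a draw is \emph{fictitious}. Algorithm \ref{alg} gives the details.

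\begin{algorithm}
\caption{ORA, for a packet that arrives at source $i$ in round $n$}\label{alg}
\begin{algorithmic}[1]
\State From round $n+1$, make up to $L$ attempts of at most $h$ rounds each. Begin each attempt with $A=\{i\}$ and a fresh rule $\phi$ from the plan.
\State In each round, use the assignment $\phi(A)$ and obtain one draw per channel by the scheme of Section \ref{sec:contention}. At the end of the round, add the reception sets to $A$. Stop if $d\in A$.
\State The packet \emph{fails} if all attempts run out or if one of its draws is fictitious. After a fictitious draw, Steps 1 and 2 continue as usual, with dummy words.
\State At the end of round $n+H$, a failed packet joins reserve queue number $(n+H)\bmod 2H$.
\State The last slot of each round $k$ belongs to the packet at the head of reserve queue $k\bmod 2H$. That packet repeats fresh attempts of at most $h$ steps, one step per such slot, until it reaches $d$.
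\end{algorithmic}
\end{algorithm}

\subsection{Contention Resolution Scheme}\label{sec:contention}

The scheme runs independently for each round and each channel $j$. The controller keeps a continuous clock and places an infinite sequence of slots at the points of a Poisson process of rate one. The first $F-1$ of these are the real slots of the round, and the rest are simulated.

Each active packet chooses a backoff uniformly in $[0,G]$. It is \emph{waiting} from the end of the backoff until it obtains its draw. An option is \emph{crowded} while more than $g$ waiting packets claim it. Draws arise in two ways.
\begin{enumerate}
\item Suppose a slot has signal $s$ and $(j,s)$ is not crowded. Each waiting packet that claims $(j,s)$ wins the slot with probability $1/g$, and there is at most one winner. The winner is transmitted, and the outcome is its draw.
\item If a waiting packet does not claim $(j,s)$, or if $(j,s)$ is crowded, the controller gives the packet a simulated draw with signal $s$ at rate $\pi_j(s)/g$.
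\end{enumerate}

\begin{lemma}\label{lem:indep}
In Steps 1 and 2 the packets evolve independently, and a round of a packet has the law of one slot of the single packet problem. Each waiting time is exponential with mean $g$. Whether a packet fails is determined by the evolutions of the packets that share a round with it, and by auxiliary variables of those rounds. These variables are independent across rounds and independent of the packets.
\end{lemma}

\begin{proof}
Slots with signal $s$ occur at rate $\pi_j(s)$. Thus each waiting packet draws $s$ at rate $\pi_j(s)/g$, whatever the others do, and no two packets draw together. These are the transition rates of independent exponential times with independent marks of law $\pi_j$.

We may therefore generate the evolutions of the packets first. Draws of the first kind have total rate at most one. The slots without a winner are then added at the remaining rate, by thinning an auxiliary Poisson process. This determines which draws are fictitious.
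\end{proof}

\section{Near-Optimality of ORA}\label{sec:opt}

\subsection{Drawback of Single-Copy Relaying}

Take the network of \cite{abad} with $N$ relays and one source of rate $1/4$. The source has no link to $d$, and the links among the source and relays are always ON. Each link from a relay to $d$ is ON independently with probability $1/N$.

Under a single-copy policy, the holder of a packet can deliver it with probability at most $1/N$ in each slot. Hence $D\geq N$. This applies to RQ-CSMA and to the backpressure policies of \cite{tas,divbar}.

Now serve the packets one at a time, by broadcasting to all relays and waiting for any ON link. The service time is one plus a geometric variable with success probability at least $1-1/e$. Its mean is below $2.6$, so $D=O(1)$. Single-copy relaying thus loses a factor $\Omega(N)$, and lowering its rate does not help.

\subsection{The Delay of ORA}

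\begin{theorem}\label{th:ora}
Let $\Delta=\Delta(\blam)<\infty$ and $0<\epsilon\leq1/10$. At arrival rates $(1-5\epsilon)\blam$, ORA has average delay $O\big(\epsilon^{-3}\Delta\ln^2(m\nu\Delta/\epsilon)\big)$.
\end{theorem}

\begin{proof}
Since $\tau_i\leq\nu\Delta$, an attempt runs out with probability at most $\epsilon$. So a packet of source $i$ is active for at most $\tau_i/(1-\epsilon)$ rounds on average, and it claims $(j,s)$ in at most $x_i(j,s)/(1-\epsilon)$ rounds on average.

\emph{Failures.} At a given clock time, an active packet is waiting with probability at most $g/G$, independently of what it claims. By \eqref{eq:lp}, the mean number of waiting packets that claim a given option is at most
\[
\frac{(1-5\epsilon)F}{1-\epsilon}\cdot\frac gG\leq(1-\epsilon)g.
\]
By Lemma \ref{lem:indep}, this number is a sum of independent indicators, one for each source and arrival slot.

Condition on the arrival of a packet $p$. Its draw in a given round and channel is fictitious only if one of three events occurs.
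\begin{itemize}
\item It waits longer than $\epsilon G$. This has probability $e^{-\epsilon G/g}$.
\item More than $(1+2\epsilon)G$ slots fall in $[0,(1+\epsilon)G]$. By the Chernoff bound, this has probability at most $e^{-\epsilon^2G/3}$.
\item At the time of the draw, at least $g$ other waiting packets claim the drawn option. The others are independent of $p$, so this has probability at most $e^{-\epsilon^2g/2}$.
\end{itemize}
Each bound is at most $e^{-L}$. All attempts run out with probability at most $\epsilon^L$. Hence $p$ fails with probability at most $\eta=4mHe^{-L}$. The quantities $h$, $H$ and $F$ are bounded by fixed polynomials in $L$ and $m\nu\Delta/\epsilon$. So for $C_0$ large enough,
\begin{equation}\label{eq:eta}
16\,m^2Hh^2F^2\sqrt\eta\leq1.
\end{equation}

\emph{Reserve queues.} Let $W_n$ be the number of reserve slots needed by the packets that arrive in round $n$. The need of one failed packet has second moment at most $2h^2$, and is independent of Steps 1 and 2. Given that $p$ arrives, the number of arrivals in its round has second moment at most $(2mF)^2$. Two applications of the Cauchy--Schwarz inequality and \eqref{eq:eta} give
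\[
\E\,W_n\leq\E\,W_n^2\leq\lambda F\cdot2h^2\cdot2mF\sqrt\eta\leq\frac{\lambda}{4mH}=:w\leq\frac14.
\]
The inputs to one reserve queue come from rounds $2H$ apart, so they are independent by Lemma \ref{lem:indep}. Between consecutive inputs, its workload changes from $U$ to $U'=(U-1)^++W$. Then $U'^2\leq U^2-U+2UW+W^2$, and hence
\[
\E\,U'^2\leq\E\,U^2-\tfrac12\E\,U+w.
\]
Summing shows that the time average of $\E\,U$ is at most $2w$. The $2H$ reserve queues therefore hold at most $4Hw\leq\lambda$ packets on average. They add at most $2$ to the average delay.

Outside the reserve queues, the mean time spent by a packet is at most $F(1+\Delta/(1-\epsilon)+H\eta)\leq4F\Delta$. Since $F=O(\epsilon^{-3}L^2)$, the theorem follows.
\end{proof}

\subsection{A Lower Bound for Coded Policies}

\begin{theorem}\label{th:converse}
Let $0<\epsilon\leq1/10$. If a coded policy has average delay $D<\infty$ at rates $\blam$, then
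\[
\Delta\big((1-5\epsilon)\blam\big)=O\big(\epsilon^{-1}D\ln^3(m\nu D/\epsilon)\big).
\]
\end{theorem}

Fix such a policy, and fix prices $y$. We first extract disjoint paths from the code. We then give each transmission a length, so that every fast path from source $i$ has length close to $V_i$ or more. The total length per slot will be little more than $Y$, which bounds \eqref{eq:dual}.

Consider a window of consecutive slots, and let $\mathcal P$ be the set of packets that both arrive and are delivered in it. A \emph{path} of a packet is a sequence of transmissions in increasing slots of the window, with three properties. The first is made by the source of the packet, no earlier than its arrival. Each later one is made by a receiver of the previous one. The last is received by $d$. The \emph{duration} of the path is the number of slots from the arrival to the last transmission, both included.

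\begin{lemma}\label{lem:paths}
The packets of $\mathcal P$ have paths that share no transmission and whose durations sum to at most $\sum_tQ(t)$, the sum being over the window.
\end{lemma}

\begin{proof}
Fix the control history. Form a directed graph on $\mathcal P$ and the transmissions of the window, with an arc wherever one vertex may follow another on a path. Call the transmissions received by $d$ \emph{terminals}. Let $\mathcal P_t\subseteq\mathcal P$ be the packets delivered by slot $t$, and fix all other payloads.

Suppose a vertex set separates $\mathcal P_t$ from the terminals up to slot $t$. Its words determine the words of those terminals, and hence the payloads of $\mathcal P_t$. It therefore has at least $|\mathcal P_t|$ vertices. By Menger's theorem, some $|\mathcal P_t|$ terminals up to slot $t$ are reached from $\mathcal P$ by vertex-disjoint paths.

The sets of terminals that can be reached in this way are the independent sets of a matroid \cite{perfect}. By augmenting slot by slot, we obtain such a set of size $|\mathcal P|$ with at least $|\mathcal P_t|$ members up to slot $t$, for every $t$. Its slots sum to at most the sum of the delivery slots, and its paths use every packet of $\mathcal P$. The total duration is thus at most the total delay of $\mathcal P$, which is at most $\sum_tQ(t)$.
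\end{proof}

Since $D<\infty$, Lemma \ref{lem:paths} for long windows shows that $\lambda\leq m$. From now on the window has $T=\lceil\nu D/\epsilon\rceil$ slots, numbered $1,\ldots,T$. Put $K=C_1\epsilon^{-1}\ln^3(mT)$ and $B=2000\ln(KT)$. Since $T\geq1/\epsilon\geq10$, a large absolute constant $C_1$ ensures that
\begin{equation}\label{eq:K}
\epsilon K\geq8B(1+\ln T)\big(4+\ln(2m^2T^2)\big).
\end{equation}
In particular, $K\geq4B$ and $K\geq8/\epsilon$.

\subsubsection*{Records and lengths}
A \emph{record} $r$ has a node set $R_r$, a birth time $\beta_r$ and an initial level $\ell_r\leq V(R_r)$. Its level at time $t\geq\beta_r$ is
\[
\ell_r(t)=\ell_r-K(t-\beta_r).
\]
It is \emph{available} in the slots $t>\beta_r$. Records are created as follows.
\begin{itemize}
\item A packet that arrives at $i$ in slot $t$ of the window creates a \emph{root} record, with set $\{i\}$, birth time $t-1$ and initial level $V_i$.
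\item In slot $t$, consider an option to which the policy assigns a node $u$. Among the available records whose sets contain $u$, the one of highest level \emph{owns} the option. Ties are broken by a fixed rule. If there is no such record, the option has no owner.
\item Suppose an option owned by $r$ occurs in slot $t$, with reception set $R$. The transmission gets the \emph{length} $z=(\ell_r(t)-V(R))^+$. It creates a \emph{child} of $r$ with set $R$, birth time $t$ and initial level $\ell_r(t)-z$.
\end{itemize}
Transmissions without an owner have length zero. Ownership is known before the signals of the slot. At any time, the level of a record is at most the levels of its ancestors.

By induction along a path of a packet from source $i$, each transmission creates a record. Its initial level is at least $V_i$, minus the lengths so far, minus $K$ times the slots elapsed. The set of the last record contains $d$, so its level is at most zero. Lemma \ref{lem:paths} now gives
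\begin{equation}\label{eq:pathsum}
\sum_{p\in\mathcal P}V_{i(p)}\leq\sum_{t=1}^TZ_t+K\sum_{t=1}^TQ(t),
\end{equation}
where $i(p)$ is the source of $p$ and $Z_t$ is the total length in slot $t$.

\subsubsection*{Bounding the lengths}
Each use of \eqref{eq:bellman} costs an additive one, so we cannot afford to use it for every record. We cover the records by a few sets instead.

Call an available record \emph{live} in slot $t$ if its root has positive level in that slot. Options owned by other records give length zero. Let $a_t$ be the number of live roots. A root at source $i$ is live for at most $V_i/K$ slots, so
\begin{equation}\label{eq:roots}
\sum_{t=1}^T\E\,a_t\leq\frac TK\sum_i\lambda_iV_i.
\end{equation}
A node set $A$ \emph{covers} $r$ in slot $t$ if $R_r\subseteq A$ and $V(A)\geq\ell_r(t)+K/2$. Let $n_t$ be the least number of sets that cover all live records. It is known before the signals of slot $t$.

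\begin{lemma}\label{lem:cover}
For every slot $t$ of the window, $\E\,n_t\leq3\,\E\,a_t+\epsilon Y/2$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{lemma}\label{lem:length}
For every slot $t$ of the window, $\E\,Z_t\leq Y/(1-\epsilon)+2\,\E\,n_t$.
\end{lemma}

\begin{proof}
Condition on the history before the signals of slot $t$, and take a smallest cover. Attach each option with a live owner to one set that covers the owner. The options attached to a set $A$ form an assignment $b$ within $A$. It suffices to show that they contribute at most $y(b)/(1-\epsilon)+2$.

Let $X_j=V(A)-V(A\cup R)$ if an option of $b$ occurs on channel $j$ with reception set $R$, and let $X_j=0$ otherwise. The $X_j$ are independent and nonnegative. Since $V(R)\geq V(A\cup R)$, the length contributed on channel $j$ is at most $(X_j-K/2)^+$.

Let $q_j=\Prob(X_j>K/2)$. Make each channel with $q_j\geq\epsilon/2$ a block of its own. Pack the other channels into blocks with $\epsilon/2\leq\sum q_j<\epsilon$, leaving at most one block with a smaller sum. Let $b_I$ be the restriction of $b$ to a block $I$.

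For $j\in I$, with probability at least $1-\epsilon$ no other variable of the block exceeds $K/2$. By independence, monotonicity of $V$ and \eqref{eq:bellman},
\[
(1-\epsilon)\sum_{j\in I}\E\big[X_j\mathbf 1_{\{X_j>K/2\}}\big]\leq\E\max_{j\in I}X_j\leq1+y(b_I).
\]
Therefore
\[
\sum_{j\in I}\E\,(X_j-K/2)^+\leq\frac{y(b_I)}{1-\epsilon}+2-\frac K2\sum_{j\in I}q_j.
\]
Since $K\geq8/\epsilon$, the last term cancels the $2$ in every block except the leftover one. Summing over the blocks proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:converse}]
By \eqref{eq:roots} and Lemmas \ref{lem:cover} and \ref{lem:length},
\[
\sum_{t=1}^T\E\,Z_t\leq(1+3\epsilon)TY+\epsilon T\sum_i\lambda_iV_i.
\]
The mean number of packets of source $i$ in $\mathcal P$ is at least $\lambda_iT-\E\,Q_i(T+1)$. The long-run average of $\E\,Q_i$ is at most $\lambda D\leq\epsilon\lambda_iT$. Take expectations in \eqref{eq:pathsum}, average over the starting slot of the window, and divide by $T$. This gives
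\[
(1-2\epsilon)\sum_i\lambda_iV_i\leq(1+3\epsilon)Y+K\lambda D.
\]
Hence $(1-5\epsilon)\sum_i\lambda_iV_i-Y\leq K\lambda D$. The prices were arbitrary, and $K$ does not depend on them. By \eqref{eq:dual}, $\Delta((1-5\epsilon)\blam)\leq KD/(1-5\epsilon)\leq2KD$.
\end{proof}

\subsection{Proving the Near-Optimality of ORA}

\begin{theorem}\label{th:main}
Consider any network as in Section \ref{sec:model}, and let $0<\epsilon\leq1/2$. If a coded policy has average delay $D<\infty$ at rates $\blam$, then ORA, with a suitable plan and parameters, has average delay
\[
O\big(\epsilon^{-4}D\ln^5(m\nu D/\epsilon)\big)
\]
at rates $(1-\epsilon)\blam$.
\end{theorem}

\begin{proof}
Choose $\epsilon'\in[\epsilon/10,1/10]$ with $(1-5\epsilon')^2=1-\epsilon$. Apply Theorem \ref{th:converse} to $\blam$ and then Theorem \ref{th:ora} to $(1-5\epsilon')\blam$, both with $\epsilon'$. Scaling the rates does not change $\nu$, and $\ln(m\nu\Delta/\epsilon')=O(\ln(m\nu D/\epsilon))$.
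\end{proof}

For example, take a family of networks with one channel and one source. If coding gives bounded delay on this family, then so does copying at $99\%$ of the rate, however many relays there are.

\subsection{On the Complexity of ORA}

A rule is a table indexed by sets of holders, and we give no efficient method for solving \eqref{eq:lp}. Unlike RQ-CSMA, ORA uses the channel and arrival statistics, and it needs a controller that knows the holders and claims of all packets. The time taken by acknowledgments and other control messages is not counted. Theorem \ref{th:main} is thus a statement about what uncoded relaying can achieve, and not about the cost of implementing it.

\section{Limits of the Result}\label{sec:limits}

Both examples have one source, one channel and complete present CSI.

\subsection{Channels with Memory}

Take $M$ clusters, each with a hub and three relays. Divide time into independent periods of seven slots. In each period one cluster is chosen uniformly, and one link is ON per slot. In slots 1 and 2, the source reaches the hub. In slots 3 to 5, the hub reaches its three relays in turn. In slots 6 and 7, two distinct relays of the cluster, chosen uniformly at that time, reach $d$.

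If the hub sends $p_1$, $p_2$ and $p_1+p_2$, two packets are delivered per period. So coding has delay $O(1)$ at $1.9$ packets per period.

Now consider an uncoded policy at $95\%$ of this rate, which exceeds $1.8$ packets per period. Let $n=\lfloor M/10\rfloor$, and call a packet timely if its delay is at most $7n$. With probability at least $0.9$, the chosen cluster was not used in the previous $n$ periods. Any timely packet delivered in this period is then one of the at most two that the hub has just received. Some pair of relays holds at most one of these, and that pair is chosen with probability $1/3$.

The mean number of timely deliveries per period is thus at most $0.9\cdot\frac53+0.1\cdot2=1.7$. At least $0.1$ packets per period are not timely, so the average delay is $\Omega(M)$. Theorem \ref{th:main} therefore fails even when the memory lasts only seven slots.

\subsection{Knowledge of Future Signals}

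Let the source always reach $M$ nodes $u_1,\ldots,u_M$, and let $u_k$ always reach a relay $v_k$ and no other node. In each slot, one uniformly chosen $v_k$ has an ON link to $d$. A controller that knew the next signal could deliver a packet every three slots. It would have delay $O(1)$ at rate $1/4$.

A feasible plan at rate $1/8$ makes at most $8$ transmissions on average, and so at most $32$ with probability at least $3/4$. While at most $32$ of the $v_k$ hold the packet, it is delivered with probability at most $32/M$ per slot. It thus needs more than $M/128$ slots with probability at least $1/2$, and $\Delta(1/8)\geq M/256$. By Theorem \ref{th:converse} with $\epsilon=1/10$, every causal coded policy at rate $1/4$ has delay $\Omega(M/\ln^3M)$.

One slot of prediction can therefore be worth far more than any code. The example also shows that Theorem \ref{th:converse} could not be proved by comparing with the best schedule in hindsight.

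\section{Conclusion}

We studied the tradeoff between throughput and delay in multi-hop, multi-source relay networks with a common destination, independent memoryless channels and acknowledged receptions. A linear program for one packet determines this tradeoff, up to a small loss in rate and a polylogarithmic factor in delay. Keeping overheard copies attains it to this accuracy, and keeping a single copy does not.

We do not know whether the logarithmic factors are necessary. Other open directions are general interference constraints between simultaneous transmissions, and distributed algorithms that obtain the same guarantee without knowing the statistics.

\section*{Appendix: Proof of Lemma \ref{lem:cover}}

Fix $t$ and condition on all arrivals. This fixes the live roots and does not change the law of the channels. If $a_t=0$ then $n_t=0$, so assume $a_t\geq1$. Below, a record always means one that is live in slot $t$.

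We gather the records into groups. By \eqref{eq:bellman}, the value $V$ of a group falls slowly unless the group is charged high prices, and we prevent that by cutting groups apart. The right cuts are known only in hindsight. We therefore analyze each fixed set of cuts and then take a weighted union bound.

A \emph{position} is a triple $(r,\tau,j)$, where $r$ is a record, $\beta_r<\tau<t$, and $j$ is a channel. Its \emph{weight} is the total price of the options on channel $j$ that $r$ owns in slot $\tau$. The weights in one slot sum to at most $Y$. Name each record by its packet, or by the slot and channel of its birth. All positions then lie in a fixed set of $n_0=mT(a_t+mT)$ triples. Let $\mathcal C$ be a fixed subset of these triples, called \emph{cuts}.

\subsubsection*{Step 1: The groups}
A group has member records, a node set $A$, a credit $\sigma$, a founder $f$ and a founding time $t_0$. When a record $r$ \emph{founds} a group, it leaves its former group, and the new group starts with member $r$, set $A=R_r$ and credit $\sigma=1$. Every root founds a group at its birth time. The slots $\tau=1,\ldots,t-1$ are processed as follows.

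(a) For each available record $r$, go through the channels in order. If $(r,\tau,j)\notin\mathcal C$, give the options that $r$ owns on channel $j$ to the current group of $r$. If $(r,\tau,j)\in\mathcal C$, give them to no group, and let $r$ found a new group at time $\tau$. A child born at a cut also founds a group at time $\tau$, once the slot is over. Each group thus receives an assignment $b$ within its set $A$, and $b$ is known before the signals.

(b) Increase the credit of each group by $B(1+y(b))$.

(c) For a given group, let $O_j$ be the reception set on channel $j$ if an option of its assignment occurs there, and let $O_j=\emptyset$ otherwise. For a set $I$ of channels, put
\[
X(I)=V(A)-V\Big(A\cup\bigcup_{j\in I}O_j\Big),\qquad X=X(\{1,\ldots,m\}).
\]
Scan the channels in order, and close the current interval $I$ as soon as $X(I)>\sigma/2$. Let $J$ be the number of closed intervals.
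\begin{itemize}
\item If $J=0$, the new children join the group. Add all $O_j$ to $A$, and subtract $X$ from $\sigma$.
\item If $J\geq1$, leave the group unchanged. The child on the last channel of each closed interval founds a group at time $\tau$. Removing these $J$ channels leaves $J+1$ runs $I$, possibly empty, each with $X(I)\leq\sigma/2$. For each run, create a \emph{clone} with set $A\cup\bigcup_{j\in I}O_j$ and credit $1$. It keeps the founder and founding time, and its members are the children born in the run.
\end{itemize}

Call the groups created in (c) \emph{extra}. Let $N_1$ be their number and $N_0$ the number of other groups, so that $N_0\leq a_t+2|\mathcal C|$.

Every record $r$ belongs to a group with $R_r\subseteq A$, whose founder is $r$ or an ancestor of $r$. Let the \emph{income} of a group be the total credit it has received in (b), where a clone inherits the income so far. We always have $\sigma\geq1$, and $\sigma\geq2$ after (b). Hence $V(A)-\sigma+\text{income}$ never decreases, either within a group or on passing to a clone. It follows that
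\begin{equation}\label{eq:income}
V(A)\geq V(R_f)-\text{income}.
\end{equation}

\subsubsection*{Step 2: There are few extra groups}
Let $\alpha=1/\ln(KT)\leq1$ and
\[
\Phi=e^{2N_1}\prod_{\text{groups}}\sigma^{-\alpha}.
\]
We show that $\Phi$, which starts at one, is a supermartingale over the slots. Founding a group that is not extra does not change it.

Consider one group in one slot. Let $\sigma$ be its credit after (b), and put $u=(1+y(b))/\sigma\leq1/B$. Part (b) multiplies $\Phi$ by $(1-Bu)^\alpha\leq e^{-2000u}$. If $J=0$, part (c) multiplies it by $(1-X/\sigma)^{-\alpha}\leq1+2X/\sigma$. If $J\geq1$, the factor is $e^{2(2J+1)}\leq e^{6J}$. In both cases, the factor is at most
\[
\psi=2X/\sigma+e^{6J}.
\]
By \eqref{eq:bellman}, $\E X\leq u\sigma$, so $\Prob(X>\sigma/2)\leq2u$. After an interval closes, the remaining channels are independent of those scanned. By monotonicity of $V$, they close another interval with probability at most $2u$. Hence $\Prob(J\geq k)\leq(2u)^k$. Since $2e^6u\leq1/2$,
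\[
\E\,\psi\leq2u+1+\sum_{k\geq1}(2e^6u)^k\leq1+(2+4e^6)u\leq e^{2000u}.
\]

It remains to show that $\E\prod\psi\leq\prod\E\,\psi$, the products being over the groups. This is a standard negative dependence argument \cite{dr}. The number $J$ is the largest number of disjoint intervals with $X(I)>\sigma/2$. So $\psi$ does not increase when some $O_j$ is replaced by $\emptyset$.

Fix the outcomes on all channels except $j$. For each group write $\psi=\psi_0+\psi_1$, where $\psi_0$ is the value with $O_j=\emptyset$ and $\psi_1\geq0$. Channel $j$ serves at most one group, so at most one $\psi_1$ is nonzero. Averaging over channel $j$ therefore gives
\[
\E\prod(\psi_0+\psi_1)\leq\prod(\psi_0+\E\,\psi_1).
\]
The averaged factors have the same monotonicity in the other channels, so the inequality follows by induction on the channels.

Thus the final value $\Phi_{\mathcal C}$ satisfies $\E\,\Phi_{\mathcal C}\leq1$ for every fixed $\mathcal C$, and
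\begin{equation}\label{eq:union}
\E\sum_{\mathcal C}n_0^{-|\mathcal C|}\Phi_{\mathcal C}\leq(1+1/n_0)^{n_0}\leq e.
\end{equation}

\subsubsection*{Step 3: Choosing the cuts}
The positions form a forest. The successors of $(r,\tau,j)$, where they exist, are the next position of $r$ in the order of slots and channels, and the first position of the child born at $(r,\tau,j)$. The \emph{age} of the position is $t-\tau$. A successor has no greater age.

Work upward from the leaves. Define the \emph{load} of a position as its weight plus the loads of its uncut successors. Cut the position if its load exceeds $K\cdot\text{age}/(4B)$. Let $\mathcal C^*$ be the resulting set of cuts.

Each position contributes to the load of at most one cut, and its age is at most the age of that cut. Therefore
\begin{equation}\label{eq:cuts}
|\mathcal C^*|\leq\sum_{\text{positions}}\frac{4B\cdot\text{weight}}{K\cdot\text{age}}\leq c:=\frac{4BY(1+\ln T)}K.
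\end{equation}

Run Step 1 with $\mathcal C^*$, and consider any group, together with the groups it was cloned from. It receives options only from uncut positions. These are reached, without crossing a cut, from the first position of its founder after the founding. That position has age at most $t-t_0$. So the options received have total price at most $K(t-t_0)/(4B)$. The group receives credit in at most $t-t_0$ slots. Since $K\geq4B$,
\[
\text{income}\leq B(t-t_0)+K(t-t_0)/4\leq K(t-t_0)/2.
\]
For every member $r$, \eqref{eq:income} and $t-t_0\geq1$ now give
\[
V(A)\geq\ell_f(t_0)-\frac{K(t-t_0)}2=\ell_f(t)+\frac{K(t-t_0)}2\geq\ell_r(t)+\frac K2.
\]
The sets of the groups thus cover all live records, and $n_t\leq N_0+N_1$.

\subsubsection*{Step 4: Counting the groups}
Under $\mathcal C^*$, every credit is at most $1+KT/2\leq KT$, so $\sigma^{-\alpha}\geq1/e$. Hence $\Phi_{\mathcal C^*}\geq e^{N_1-N_0}$. By \eqref{eq:union}, \eqref{eq:cuts} and Jensen's inequality,
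\[
\E[N_1-N_0]\leq1+c\ln n_0.
\]
Since $N_0\leq a_t+2c$ and $a_t\geq1$, we obtain, given the arrivals,
\[
\E\,n_t\leq3a_t+c\,(4+\ln n_0).
\]
Finally, average over the arrivals. Since $\E\,a_t\leq\lambda T\leq mT$, we have $\E\ln n_0\leq\ln(2m^2T^2)$. By \eqref{eq:K}, $c\,(4+\ln(2m^2T^2))\leq\epsilon Y/2$, which proves the lemma. \qed

\end{document}
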